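\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bs}{\boldsymbol{\psi}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\he}{\hat{\boldsymbol{\eta}}}
\newcommand{\hp}{\hat{\boldsymbol{\phi}}}
\newcommand{\Pn}{P_{n,\lambda}}

\begin{document}

\title{A Short Proof of Oracle Consistency for Non-Concave Penalization with Unpenalized Variance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When fixed effects are selected in a mixed model, the regression coefficients are penalized and the variance parameters are not. The main theorem of Ghosh and Thoresen (2016) treats such problems for a general non-convex loss in high dimensions. It asserts that there is a strict local minimizer whose two blocks of parameters converge at two separate rates. We derive existence, both rates and strictness from one convexity inequality, with no auxiliary lemma. The theorem needs a correction, because as printed it is valid in general only when the two rates have the same order. In that case we prove it unchanged. For rates of different orders we give counterexamples, and we recover all the printed conclusions when the bound on each score holds uniformly in the other block. This uniformity is verified for the linear mixed-effects model.
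\end{abstract}

\section{Introduction}

Clustered observations are commonly described by the linear mixed-effects model
\begin{equation}
\boldsymbol{y}_i=\boldsymbol{X}_i\bb+\boldsymbol{Z}_i\boldsymbol{b}_i+\boldsymbol{\epsilon}_i,\qquad i=1,\ldots,I.
\label{EQ:model}
\end{equation}
Here the $\boldsymbol{b}_i\sim N_q(0,\boldsymbol{\Psi}_{\bt})$ and $\boldsymbol{\epsilon}_i\sim N_{n_i}(0,\sigma^2\boldsymbol{I})$ are independent of each other and of the design. The dimension $p$ of $\bb$ may far exceed $n=\sum_i n_i$. One therefore penalizes $\bb$, while $\be=(\sigma,\bt)$ is estimated freely.

Schelldorfer, B\"uhlmann and van de Geer (2011) studied this problem with the $L_1$ penalty. Folded concave penalties were developed for regression by Fan and Li (2001) and Fan and Lv (2011), and Fan and Liao (2014, Theorems B.1 and B.2) treated them under a general loss. Ghosh and Thoresen (2016), referred to below as GT, added the unpenalized block $\be$. Their central result is the oracle consistency theorem (GT, Theorem 3.3), from which their variable selection theorem (GT, Theorem 3.4) follows. All our references to GT are to the arXiv version of July 2016.

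The argument of GT, which follows Fan and Liao, has two stages. The objective is first expanded on the boundary of a neighborhood of the truth, with the help of an imported lemma on the penalty. Strictness is then checked by a generalized second order test at the estimator. Eight auxiliary events are tracked along the way. Other routes are known under other hypotheses. Kuchibhotla (2018) applies Banach's fixed point theorem to a differentiable gradient. Gauss and Nagler (2024) obtain roots from a sign condition on a sphere, and take the penalty to be twice continuously differentiable near the active coefficients.

The arguments closest to ours rest on convexity. Loh and Wainwright (2017) show that the problem restricted to the true support is strictly convex, assuming restricted strong convexity and a globally weakly convex penalty. Nishiyama (2026) minimizes a locally strongly convex objective over a neighborhood and shows that the minimizer is interior. We borrow this device, together with the familiar comparison of a minimizer with a competitor. The successive treatment of blocks with different rates is also known; see Radchenko (2008). Spokoiny (2025) discusses how an error in one block passes to the other in the absence of orthogonality.

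Our simplification is to minimize once, over a product of two balls. On that set the assumptions of GT already make the objective strongly convex. Either block of the minimizer can be reset to its true value without leaving the product, so the same inequality yields the joint rate and both block rates. Strictness follows from uniqueness. No boundary expansion, penalty lemma, fixed point theorem or second order test is needed.

We do not prove Theorem 3.3 of GT literally for all rate sequences, because that statement is false. We determine exactly the rate sequences for which it is true and prove it for those. For the others we prove the same conclusions under one condition on the scores.

Section \ref{SEC:setup} fixes the notation and the assumptions. Section \ref{SEC:theory} states the theorems, the counterexamples and the application to model (\ref{EQ:model}), and Section \ref{SEC:conclusion} concludes. The proofs are collected in the Appendix, where Sections \ref{APP:main} and \ref{APP:selection} contain the whole proof of the two theorems.

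\section{Penalized Estimation with a General Loss}\label{SEC:setup}

\subsection{The Objective Function}

For a random loss $L_n$, a penalty $\Pn$ and parameters $\bb\in\mathbb{R}^p$, $\be\in\mathbb{R}^m$, let
$$
Q_{n,\lambda}(\bb,\be)=L_n(\bb,\be)+\sum_{j=1}^p\Pn(|\beta_j|).
$$
The true value is $(\bb_0,\be_0)$. The support $S$ of $\bb_0$ has $s\geq1$ elements, and we split $\bb=(\bb_S,\bb_N)$ accordingly. Put $\bp=(\bb_S,\be)$ and $\bp_0=(\bb_{S0},\be_0)$. The restrictions of $L_n$ and $Q_{n,\lambda}$ to $\bb_N=0$ are denoted by $L_1(\bp)$ and $Q_1(\bp)$, and the two blocks of $\nabla L_1$ by $\nabla_SL_1$ and $\nabla_\eta L_1$. The signal strength is $d_n=\frac12\min_{j\in S}|\beta_{0j}|$.

We use Euclidean and operator norms. The notation $x_n\ll y_n$ means $x_n=o(y_n)$, and $x_n\asymp y_n$ means that $x_n=O(y_n)$ and $y_n=O(x_n)$.

\subsection{Conditions on the Penalty and the Loss}

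The following three sets of conditions are those of GT.

\bigskip\noindent
\textbf{Assumptions on the penalty (P):}
\begin{itemize}
\item[(i)] $\Pn(0)=0$.
\item[(ii)] $\Pn$ is a non-decreasing concave function on $[0,\infty)$, of class $C^1$ on $(0,\infty)$.
\item[(iii)] $\sqrt{s}\,\Pn'(d_n)\ll d_n$.
\item[(iv)] For some $c>0$, $\sup_{\|\bb_S-\bb_{S0}\|<cd_n}\zeta(\bb_S)\to0$, where
$$
\zeta(\bb_S)=\limsup_{\epsilon\downarrow0}\ \max_{j\in S}\ \sup_{|\beta_j|-\epsilon<t_1<t_2<|\beta_j|+\epsilon}
-\frac{\Pn'(t_2)-\Pn'(t_1)}{t_2-t_1}.
$$
\end{itemize}
The primes in the last quotient are missing in GT. This is a misprint: they identify (P) with Assumption 4.1 of Fan and Liao (2014), and they use $\zeta$ as a non-negative measure of curvature.

\bigskip\noindent
\textbf{Assumptions on the loss (L1):}
$L_1$ is twice differentiable near $\bp_0$, in particular on the sets appearing in (iii). For some positive sequences $a_n\ll d_n$ and $c_n\ll1$:
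\begin{itemize}
\item[(i)] $\|\nabla_SL_1(\bp_0)\|=O_p(a_n)$ and $\|\nabla_\eta L_1(\bp_0)\|=O_p(c_n)$.
\item[(ii)] To each $\epsilon>0$ corresponds a $C_\epsilon>0$ such that $P\{\lambda_{\min}(\nabla^2L_1(\bp_0))>C_\epsilon\}>1-\epsilon$ for large $n$.
\item[(iii)] Whenever $\alpha_n\ll d_n$ and $\gamma_n\ll1$,
$$
\sup_{\|\bb_S-\bb_{S0}\|\leq\alpha_n,\ \|\be-\be_0\|\leq\gamma_n}\|\nabla^2L_1(\bp)-\nabla^2L_1(\bp_0)\|=o_p(1).
$$
\end{itemize}

\noindent
\textbf{Assumption on the loss (L2):}
With probability tending to one, the estimator $(\hb_S,0,\he)$ under consideration has a neighborhood in $\mathbb{R}^{p+m}$ on which
$$
L_1(\bb_S,\be)-L_n(\bb,\be)<\sum_{j\notin S}\Pn(|\beta_j|)\qquad\mbox{whenever }\bb_N\neq0.
$$

GT also take $L_n$ to be convex in $\bb$ and restrict the growth of $p$. We use neither condition.

\section{Theoretical Results: Consistency and Variable Selection}\label{SEC:theory}

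\subsection{General Non-convex Loss}

Let $k_n=a_n+\sqrt{s}\,\Pn'(d_n)$, so that $k_n\ll d_n$. We say that an estimator $(\hb_S,\he)$ has \emph{property (O)} if it is a strict local minimizer of $Q_1$ with probability tending to one and
\begin{equation}
\|\hb_S-\bb_{S0}\|=O_p(k_n),\qquad\|\he-\be_0\|=O_p(c_n).
\label{EQ:rates}
\end{equation}
Theorem 3.3 of GT asserts that (P) and (L1) imply the existence of such an estimator. When $k_n$ and $c_n$ have different orders, something must keep the larger error from spreading to the other block. It suffices that each score stays small while the other block ranges over its margin of error. This is a sample form of parameter orthogonality (Cox and Reid, 1987).

\bigskip\noindent
\textbf{Assumption on the scores (U):} For every fixed $\tau>0$,
$$
\sup_{\|\be-\be_0\|\leq\tau c_n}\|\nabla_SL_1(\bb_{S0},\be)\|=O_p(k_n),\qquad
\sup_{\|\bb_S-\bb_{S0}\|\leq\tau k_n}\|\nabla_\eta L_1(\bb_S,\be_0)\|=O_p(c_n).
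$$

\begin{theorem}[Oracle consistency]\label{THM:main}
Let (P) and (L1) hold.
\begin{itemize}
\item[(i)] If $k_n\asymp c_n$, or if (U) holds, there is an estimator with property (O).
\item[(ii)] If $k_n+c_n\ll\min\{d_n,1\}$, the same is true without either condition, once both rates in (\ref{EQ:rates}) are replaced by $k_n+c_n$.
\end{itemize}
\end{theorem}

To define the estimator in (i), fix radii with $k_n\ll\alpha_n\ll d_n$ and $c_n\ll\gamma_n\ll1$, for example $\alpha_n=\sqrt{k_nd_n}$ and $\gamma_n=\sqrt{c_n}$. Then $\hp=(\hb_S,\he)$ is the minimizer of $Q_1$ over
$$
K_n=\{\|\bb_S-\bb_{S0}\|\leq\alpha_n\}\times\{\|\be-\be_0\|\leq\gamma_n\}.
$$
The next theorem restores the inactive coordinates and gives both conclusions of Theorem 3.4 of GT.

\begin{theorem}[Variable selection]\label{THM:selection}
Suppose that, in either part of Theorem \ref{THM:main}, (L2) also holds. Then $(\hb_S,0,\he)$ is a strict local minimizer of $Q_{n,\lambda}$ on $\mathbb{R}^{p+m}$ with probability tending to one.
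\end{theorem}

\subsection{Necessity of a Correction}

The argument of GT bounds $Q_1$ from below only where both blocks are at their largest permitted distance from the truth. The boundary of a product of balls also contains the points where just one block is. The next result shows that this gap cannot be closed under (P) and (L1) alone.

\begin{proposition}\label{PROP:counter}
There are losses, convex in $\bb$ and non-convex in $\be$, which satisfy (P), (L1) and (L2) with the $L_1$ penalty and behave as follows.
\begin{itemize}
\item[(i)] For any prescribed positive sequences $k_n,c_n\to0$, the errors of the consistent local minimizer of $Q_1$ have exact order $k_n+c_n$ in both blocks.
\item[(ii)] For suitable $k_n\ll d_n\ll c_n\ll1$, the function $Q_1$ has no local minimizer at all when $n$ is large.
\end{itemize}
\end{proposition}

Hence, for given rates $k_n,c_n\to0$, the printed theorem holds for every admissible loss and penalty if and only if $k_n\asymp c_n$. Moreover, the rate in Theorem \ref{THM:main}(ii) cannot be improved in either block, and the requirement $c_n\ll d_n$ there cannot be omitted.

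\begin{remark}
The same failure occurs for an ordinary likelihood. Take $n$ independent bivariate normal observations with unknown mean $(\beta_1,\eta)$, true mean $(2,0)$ and known inverse covariance $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Let $L_n$ be the averaged negative log-likelihood and let $\Pn(t)=n^{-1/4}t$. Then (P) and (L1) hold with $a_n=c_n=n^{-1/2}$. With probability tending to one, the only local minimizer is the sample mean plus $n^{-1/4}(-2/3,1/3)$. So $\hat\eta$ has exact order $n^{-1/4}$, whereas (\ref{EQ:rates}) would give $n^{-1/2}$.
\end{remark}

Our proof uses (U) only at the estimator. For a bounded Hessian, that part of (U) is also necessary.

\begin{proposition}\label{PROP:necessary}
Let (P) and (L1) hold, let $\|\nabla^2L_1(\bp_0)\|=O_p(1)$, and let $(\hb_S,\he)$ minimize $Q_1$ over $K_n$. Some estimator has property (O) if and only if
\begin{equation}
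\|\nabla_SL_1(\bb_{S0},\he)\|=O_p(k_n)\quad\mbox{and}\quad\|\nabla_\eta L_1(\hb_S,\be_0)\|=O_p(c_n).
\label{EQ:cross}
\end{equation}
\end{proposition}

\subsection{The Linear Mixed-Effects Model}

Stack the responses and the designs of (\ref{EQ:model}) into $\boldsymbol{y}$ and $\boldsymbol{X}$. Let $\boldsymbol{V}(\be)$ be block diagonal with blocks $\boldsymbol{Z}_i\boldsymbol{\Psi}_{\bt}\boldsymbol{Z}_i^T+\sigma^2\boldsymbol{I}$, and let $\boldsymbol{V}_0=\boldsymbol{V}(\be_0)$. Up to a constant, the averaged negative log-likelihood is
$$
L_n(\bb,\be)=\frac1{2n}\left\{\log|\boldsymbol{V}(\be)|+(\boldsymbol{y}-\boldsymbol{X}\bb)^T\boldsymbol{V}(\be)^{-1}(\boldsymbol{y}-\boldsymbol{X}\bb)\right\}.
$$

\begin{proposition}\label{PROP:LMM}
Suppose that $\be_0$ and the map $\bt\mapsto\boldsymbol{\Psi}_{\bt}$ do not depend on $n$, that this map is $C^1$ near $\bt_0$, that $\boldsymbol{\Psi}_{\bt_0}$ is positive definite, and that $\sigma_0>0$. If
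$$
\|\boldsymbol{X}_S^T\boldsymbol{V}_0^{-1}\boldsymbol{X}_S\|=O_p(n),\qquad s=O(\sqrt n),\qquad\sqrt{s}\,\Pn'(d_n)=O(n^{-1/4}),
$$
then the bounds in (L1)(i) and (U) hold with $a_n=\sqrt{s/n}$ and $c_n=n^{-1/2}$.
\end{proposition}

The first displayed condition is a sample version of the upper bound on the information in Assumption (A4) of GT. The other two are weaker than their requirements $s^3\log p=o(n)$ and $\Pn'(d_n)=o(1/\sqrt{ns})$. In this setting, therefore, (P) and (L1) with these $a_n$ and $c_n$ do give the separate rates (\ref{EQ:rates}).

\section{Concluding Remarks}\label{SEC:conclusion}

Although neither the loss nor the penalty need be convex, their sum is strongly convex on $K_n$, and oracle consistency follows from this alone. When $\be$ is absent, which is the setting of Fan and Liao (2014), only the first of the three comparisons below is needed and no correction arises. We have not re-examined the fixed-dimensional theorems of GT, their limiting distributions, or their verification of the remaining parts of (L1) and of (L2) for the mixed model.

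\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{THM:main}}\label{APP:main}

Part (ii) follows from part (i) on replacing both $a_n$ and $c_n$ by $k_n+c_n$. This preserves (L1) and gives two rates of order $k_n+c_n$. We prove (i), taking $n$ so large that $\alpha_n<\min\{c,1\}d_n$. On $K_n$ we then have $|\beta_j|>d_n$ for all $j\in S$. By (P)(ii), the penalty term is differentiable there, with gradient of norm at most $\sqrt{s}\,\Pn'(d_n)\leq k_n$.

\medskip\noindent
\emph{Convexity.} Let $\kappa_n\to0$ be $1/n$ plus the supremum in (P)(iv), and put
$$
\mu_n=\lambda_{\min}(\nabla^2L_1(\bp_0))-\sup_{\bp\in K_n}\|\nabla^2L_1(\bp)-\nabla^2L_1(\bp_0)\|-\kappa_n.
$$
By (L1)(ii) and (iii), $P(\mu_n>C_\epsilon/2)\geq1-2\epsilon$ for each $\epsilon>0$ and all large $n$. We may therefore work on the event $\{\mu_n>0\}$, setting $\hp=\bp_0$ elsewhere, and on this event $1/\mu_n=O_p(1)$.

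Since $\zeta<\kappa_n$ on $K_n$, the function $\Pn'(t)+\kappa_nt$ increases near every point of the interval $[|\beta_{0j}|-\alpha_n,|\beta_{0j}|+\alpha_n]$, $j\in S$, and hence on the whole interval. So $\sum_{j\in S}\Pn(|\beta_j|)+\frac{\kappa_n}2\|\bp\|^2$ is convex on $K_n$. So is $L_1(\bp)-\frac{\mu_n+\kappa_n}2\|\bp\|^2$, whose Hessian is positive semi-definite there. Their sum $Q_1(\bp)-\frac{\mu_n}2\|\bp\|^2$ is convex, that is,
\begin{equation}
Q_1(\bs)\geq Q_1(\bp)+\nabla Q_1(\bp)^T(\bs-\bp)+\frac{\mu_n}2\|\bs-\bp\|^2,\qquad\bp,\bs\in K_n.
\label{EQ:convex}
\end{equation}
In particular, $Q_1$ has exactly one minimizer $\hp$ on the compact convex set $K_n$.

\medskip\noindent
\emph{Rates.} Put $\bs=\hp$ in (\ref{EQ:convex}) and use $Q_1(\hp)\leq Q_1(\bp)$ and the Cauchy--Schwarz inequality. The three choices $\bp=\bp_0$, $(\bb_{S0},\he)$ and $(\hb_S,\be_0)$, all in $K_n$, give
\begin{align}
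\tfrac12\mu_n\|\hp-\bp_0\|&\leq\|\nabla L_1(\bp_0)\|+k_n,\label{EQ:joint}\\
\tfrac12\mu_n\|\hb_S-\bb_{S0}\|&\leq\|\nabla_SL_1(\bb_{S0},\he)\|+k_n,\label{EQ:beta}\\
\tfrac12\mu_n\|\he-\be_0\|&\leq\|\nabla_\eta L_1(\hb_S,\be_0)\|.\label{EQ:eta}
\end{align}
By (\ref{EQ:joint}) and (L1)(i), both errors are $O_p(k_n+c_n)$. This is (\ref{EQ:rates}) if $k_n\asymp c_n$. Suppose instead that (U) holds. Along the indices $n$ with $c_n\leq k_n$ we already have $\|\hb_S-\bb_{S0}\|=O_p(k_n)$, so (U) makes the right side of (\ref{EQ:eta}) $O_p(c_n)$. Along the other indices we already have $\|\he-\be_0\|=O_p(c_n)$, so (U) makes the right side of (\ref{EQ:beta}) $O_p(k_n)$. Again (\ref{EQ:rates}) holds.

\medskip\noindent
\emph{Strictness.} As $k_n\ll\alpha_n$ and $c_n\ll\gamma_n$, the rates (\ref{EQ:rates}) place $\hp$ in the interior of $K_n$ with probability tending to one. Being the only minimizer on $K_n$, it is then a strict local minimizer of $Q_1$. \hfill$\Box$

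\subsection{Proof of Theorem \ref{THM:selection}}\label{APP:selection}

This step is the same as in Fan and Liao (2014) and GT. With probability tending to one, every $(\bb,\be)$ close enough to $(\hb_S,0,\he)$ satisfies
$$
Q_{n,\lambda}(\bb,\be)\geq Q_1(\bb_S,\be)\geq Q_1(\hp).
$$
The first inequality is strict when $\bb_N\neq0$, by (L2). The second is strict when $(\bb_S,\be)\neq\hp$, by Theorem \ref{THM:main}. \hfill$\Box$

\subsection{Proof of Proposition \ref{PROP:counter}}

Take $S=\{1\}$, $m=1$, $\beta_{01}=2d_n$, $\eta_0=0$ and $\Pn(t)=a_nt$, so that $k_n=2a_n$. Write $u=\beta_1-2d_n$ and define
$$
L_n(\bb,\eta)=h_n(u)+u\eta+\eta^2-c_n\eta-(|\eta|-1)_+^3+\|\bb_N\|^2.
$$
For (i), let $h_n(u)=u^2$ and $d_n=1$, with arbitrary positive $a_n,c_n\to0$. For (ii), let
$$
h_n(u)=2d_n^2\log\cosh(u/d_n),\qquad a_n=n^{-1},\quad d_n=n^{-1/2},\quad c_n=n^{-1/4}.
$$
In both cases $L_n$ is $C^2$, convex in $\bb$ and non-convex in $\eta$, and (P) and (L2) are immediate. Also $\nabla L_1(\bp_0)=(0,-c_n)^T$. For $|\eta|<1$ the Hessian of $L_1$ is $\left(\begin{smallmatrix}h_n''(u)&1\\1&2\end{smallmatrix}\right)$, where $h_n''(0)=2$ and $h_n''(u)\to2$ uniformly over $|u|\leq\alpha_n\ll d_n$. Thus (L1) holds.

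In case (i), a local minimizer with $|u|,|\eta|<1$ solves $2u+\eta+a_n=0$ and $u+2\eta=c_n$. Therefore
$$
u=-\frac{2a_n+c_n}3,\qquad\eta=\frac{a_n+2c_n}3,
$$
and both have exact order $k_n+c_n$.

In case (ii), suppose that $n$ is large and that $(u,\eta)$ is a local minimizer. The one-sided derivatives in $u$ give $|h_n'(u)+\eta|\leq a_n$. Since $|h_n'|\leq2d_n$, we get $|\eta|\leq3d_n<1$. Stationarity in $\eta$ then gives $u=c_n-2\eta\geq c_n-6d_n>2d_n$. At such a point $Q_1$ is twice differentiable, and its Hessian has determinant $4/\cosh^2(u/d_n)-1<0$. This contradicts local minimality. \hfill$\Box$

\subsection{Proof of Proposition \ref{PROP:necessary}}

Inequalities (\ref{EQ:convex})--(\ref{EQ:eta}) use only (P) and (L1). If (\ref{EQ:cross}) holds, then (\ref{EQ:beta}) and (\ref{EQ:eta}) give (\ref{EQ:rates}), and strictness follows as before.

Conversely, an estimator with property (O) lies in the interior of $K_n$ with probability tending to one, and it then equals $\hp$ by strict convexity. Hence $\hp$ satisfies (\ref{EQ:rates}) and, with probability tending to one, $\nabla Q_1(\hp)=0$. The latter gives $\nabla_\eta L_1(\hp)=0$ and $\|\nabla_SL_1(\hp)\|\leq k_n$. By (L1)(iii), $M_n=\sup_{K_n}\|\nabla^2L_1\|=O_p(1)$. The mean value inequality now yields
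$$
\|\nabla_SL_1(\bb_{S0},\he)\|\leq k_n+M_n\|\hb_S-\bb_{S0}\|,\qquad
\|\nabla_\eta L_1(\hb_S,\be_0)\|\leq M_n\|\he-\be_0\|,
$$
which proves (\ref{EQ:cross}). \hfill$\Box$

\subsection{Proof of Proposition \ref{PROP:LMM}}

Put
$$
e=\boldsymbol{V}_0^{-1/2}(\boldsymbol{y}-\boldsymbol{X}\bb_0),\qquad A=\boldsymbol{V}_0^{-1/2}\boldsymbol{X}_S,\qquad
W(\be)=\boldsymbol{V}_0^{1/2}\boldsymbol{V}(\be)^{-1}\boldsymbol{V}_0^{1/2}.
$$
Given the design, $e\sim N_n(0,\boldsymbol{I})$. Both $\|e\|$ and $\|A\|$ are $O_p(\sqrt n)$.

Write $\partial_l=\partial/\partial\eta_l$. On a fixed ball around $\be_0$ we have $\boldsymbol{V}\succeq\boldsymbol{V}_0/2$ and $\pm\partial_l\boldsymbol{V}\preceq M\boldsymbol{V}_0$ for a constant $M$, because the corresponding inequalities hold for $\boldsymbol{\Psi}_{\bt}$ and for $\sigma^2$. On this ball $\|W\|\leq2$, and $\partial_lW=-W\boldsymbol{V}_0^{-1/2}(\partial_l\boldsymbol{V})\boldsymbol{V}_0^{-1/2}W$ has norm at most $4M$. With $G_l=\partial_lW(\be_0)$ and $u=\bb_S-\bb_{S0}$, differentiation gives
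\begin{align*}
n\nabla_SL_1(\bb_{S0},\be)&=-A^Te-A^T\{W(\be)-W(\be_0)\}e,\\
2n\,\partial_lL_1(\bb_S,\be_0)&=(e^TG_le-\operatorname{tr}G_l)-2u^TA^TG_le+u^TA^TG_lAu.
\end{align*}
For a symmetric matrix $G$ depending only on the design we have, conditionally on the design,
$$
E\|A^TGe\|^2\leq s\|A\|^2\|G\|^2,\qquad E(e^TGe-\operatorname{tr}G)^2\leq2n\|G\|^2.
$$
Hence $\|\nabla_SL_1(\bb_{S0},\be)\|=O_p(a_n+c_n)=O_p(a_n)$, uniformly over $\|\be-\be_0\|\leq\tau c_n$. Likewise $\|\nabla_\eta L_1(\bb_S,\be_0)\|=O_p(c_n+k_na_n+k_n^2)$, uniformly over $\|u\|\leq\tau k_n$. The last bound is $O_p(c_n)$, because $a_n\leq k_n=O(n^{-1/4})$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{J. Roy. Statist. Soc. B} \textbf{49}, 1--39.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96}, 1348--1360.
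\item Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. \emph{Ann. Statist.} \textbf{42}, 872--917.
\item Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} \textbf{57}, 5467--5484.
\item Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters -- with and without sparsity. arXiv:2411.17395, revised 2026.
\item Ghosh, A. and Thoresen, M. (2016). Non-concave penalization in linear mixed-effects models and regularized selection of fixed effects. arXiv:1607.02883.
\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} \textbf{45}, 2455--2482.
\item Nishiyama, Y. (2026). Oracle high-dimensional M-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
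\item Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Ann. Statist.} \textbf{36}, 287--309.
\item Schelldorfer, J., B\"uhlmann, P. and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scand. J. Statist.} \textbf{38}, 197--214.
\item Spokoiny, V. (2025). Marginal minimization and sup-norm expansions in perturbed optimization. arXiv:2505.02562.
\end{list}

\end{document}
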